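\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\def\E{\mathbb{E}}\def\reals{\mathbb{R}}\def\eps{\varepsilon}
\def\SR{\mathsf{SR}}\def\AR{\mathsf{AR}}\def\UR{\mathsf{UR}}
\def\cU{\mathcal{U}}\def\cR{\mathcal{R}}\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}
\def\sT{\mathsf{T}}\def\normal{\mathsf{N}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Exact Accuracy--Robustness Tradeoffs\\ for Learners That See Unlabeled Test Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models trained to withstand shifts of the test distribution usually lose accuracy on unshifted data. Mehrabi, Javanmard, Rossi, Rao and Mai quantified this tradeoff for a Wasserstein adversary and a learner that commits to one model from a given class. Since this adversary changes a whole distribution, the learner could try to notice the change. We ask how much of the tradeoff remains when the learner is unrestricted and may inspect unlabeled test data. For every data distribution, we characterize the Pareto front through the attacks that preserve the law of the features. Under squared loss, optimal accuracy then costs at most a factor $4$ in adversarial risk. The constant is sharp, and without test data the factor is unbounded. We compute the front in three settings: 1) Gaussian linear regression, where it is given by a convex program and is approached at a dimension-free rate, and where the only nonzero model on the linear Pareto curve that remains optimal is the one trained at \emph{half} the adversary's power; 2) isotropic Gaussian mixtures, where for well-separated classes the tradeoff is present for weak adversaries, vanishes for intermediate ones, and returns for strong ones; 3) smooth functions on the sphere, where for weak adversaries the front is an explicit parabola that test data cannot improve to leading order.
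\end{abstract}

\section{Introduction}
Small changes to the inputs of a learned model can badly damage its predictions. Adversarial training limits the damage by minimizing a worst-case loss \cite{madry}, but it often increases the error on clean inputs \cite{tsipras}. To decide whether better methods could avoid this cost, one needs to know which pairs of standard and adversarial risk are achievable at all.

Mehrabi et al.\ \cite{source} studied this problem with infinite training data, for an adversary that picks the test distribution from a $2$-Wasserstein ball. They derived Pareto curves for linear regressors, linear classifiers and random features models. In each case the learner fixes a model before any test point arrives.

This adversary has a potential weakness. It commits to one test distribution, and every test input carries information about that choice. A learner could use an accurate model while the inputs look normal and a robust model otherwise. This suggests the following question.
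\begin{quote}
\emph{Does the tradeoff survive if the learner may use any predictor and may adapt it to unlabeled test data? If so, what is the Pareto front, and which points of the known curves lie on it?}
\end{quote}
We keep the adversary and the population-level viewpoint of \cite{source}, and remove the restrictions on the learner.

\medskip\noindent{\bf Contributions.} Our results are as follows.
\begin{itemize}
\item We characterize the achievable risk pairs for every data distribution (Theorem~\ref{thm:general}). It suffices to monitor one scalar statistic of the test inputs and switch between two predictors. For squared loss we identify the worst possible front, which gives the sharp factor $4$ (Corollary~\ref{coro:four}).
\item For Gaussian linear regression with any covariance, we obtain the exact front and a dimension-free bound on the amount of test data needed (Theorem~\ref{thm:linear}). With noisy responses the tradeoff never vanishes. Every nonzero model on the curve of \cite{source} can be strictly improved, except the one that is optimal against an adversary of half the power (Theorem~\ref{thm:half}).
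\item For balanced isotropic Gaussian mixtures and Euclidean perturbations, we obtain the exact front at every adversarial power (Theorem~\ref{thm:binary}). Linear classifiers have no tradeoff in this model \cite[Remark 3.7]{source}. Over all learners, the presence of a tradeoff is not monotone in the adversary's power (Corollary~\ref{coro:phases}).
\item For every smooth nonconstant target on the sphere, we find the front to leading order for a weak adversary (Theorem~\ref{thm:sphere}). The lower bound covers networks of every width and depth, with or without adaptation.
\end{itemize}

\subsection{Further related work}
For norm-bounded perturbations, tradeoffs among linear regressors are studied in \cite{jsh,ds}. Results for unrestricted predictors include the Gaussian classification fronts of \cite{dhhr}, the lower bounds of \cite{bahmani} and the geometric estimates of \cite{mms}. For Wasserstein balls around a Gaussian law, affine estimators minimize the worst-case squared error among all estimators \cite{kalman,nguyen}. This concerns adversarial risk alone, and we include a short proof of the version we need. In all these works the predictor is fixed before testing.

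The closest object to ours appears in Frogner et al.\ \cite{frogner}, who intersect a Wasserstein ball with a constraint on the feature marginal and prove a duality theorem. There the constraint is imposed on the adversary to tighten generalization bounds. Here the adversary is unconstrained, and the marginal-preserving attacks emerge as the obstruction to achieving both risks.

Transductive robust learning is studied in \cite{gkkm,mhs} through sample complexity bounds, and test-time defenses are evaluated empirically in \cite{croce}. The preprint \cite{prior} relates a tradeoff for Bayesian in-context regression to the overlap between clean and contaminated contexts. Tram\`er \cite{tramer} showed that detecting individual attacks of radius $\eps$ yields a classifier robust at radius $\eps/2$, which is a precursor of our half-power results. Hiding an attack by flipping the sign of a Gaussian residual is known in secure state estimation \cite{guo}. We also use the midpoint coupling of \cite{bcm,pj}. The benefit of randomized classifiers against adversaries that pay for perturbations was observed in \cite{pinot}. To our knowledge, the Pareto front of adaptive learners against a Wasserstein adversary has not been determined before.

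\section{Problem formulation}
Let $(x,y)\sim P$ on $\reals^d\times\reals$ have finite second moments, and let $P_X$ be the law of $x$. The learner knows $P$. We write $|\cdot|$ for a norm on $\reals^d$, Euclidean unless stated otherwise, and $\|\cdot\|$ for the $L^2$ norm of a random variable or of a function under $P_X$.

In \emph{regression} the loss is $\ell(u,y)=(y-u)^2$ with $u\in\reals$. In \emph{classification}, $y\in\{\pm1\}$ and $\ell(u,y)=(1-uy)/2$ with $u\in[-1,1]$. This is the expected 0-1 loss of a random label with mean $u$. For a measurable predictor $f$ and a law $Q$, put
\[
R_Q(f)=\E_Q\,\ell(f(x),y),\qquad B(Q)=\inf_f R_Q(f).
\]

\subsection{Adversarial setting}
An \emph{attack} of power $\eps>0$ is a triple $(x,y,\tilde x)$ with $(x,y)\sim P$ and $\E|\tilde x-x|^2\le\eps^2$. The set $\cU_\eps$ of resulting laws $Q$ of $(\tilde x,y)$ is the $2$-Wasserstein ball of \cite{source}.

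\smallskip\noindent{\bf Fixed predictors.} The standard and adversarial risks are $\SR(f)=R_P(f)$ and $\AR(f)=\sup_{Q\in\cU_\eps}R_Q(f)$. Their infima over all measurable $f$ are denoted by $\SR_*$ and $\AR_*=\AR_*(\eps)$.

\smallskip\noindent{\bf Adaptive learners.} A learner with $m\ge0$ unlabeled test points is a measurable map $\cA(x;x_1,\dots,x_m)$. Its risk is
\[
R_Q(\cA)=\E\,\ell\big(\cA(\tilde x;\tilde x_1,\dots,\tilde x_m),y\big),
\]
where $(\tilde x,y)\sim Q$ and $\tilde x_1,\dots,\tilde x_m\sim Q_X$ are independent. We define $\SR(\cA)$ and $\AR(\cA)$ as above, so the adversary knows how the learner adapts. Further randomization does not help, because the loss is convex in $u$.

\begin{definition}
The achievable region $\cR$ is the closure of the set of pairs $(s,a)$ such that $\SR(\cA)\le s$ and $\AR(\cA)\le a$ for some $m$ and some learner $\cA$. The Pareto front is its set of minimal points. The tradeoff \emph{vanishes} if $(\SR_*,\AR_*)\in\cR$.
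\end{definition}

\begin{definition}
An attack is \emph{undetectable} if $Q_X=P_X$. The undetectable risk of a predictor is
\[
\UR(f)=\sup\{R_Q(f):\ Q\in\cU_\eps,\ Q_X=P_X\}.
\]
\end{definition}
Clearly $\SR(f)\le\UR(f)\le\AR(f)$.

\subsection{Background on the linear Pareto curve}
We identify $\theta\in\reals^d$ with the predictor $x\mapsto\theta^\sT x$. For squared loss, \cite[Proposition 3.2]{source} gives
\begin{equation}\label{eq:ARlin}
\sqrt{\AR(\theta)}=\sqrt{\SR(\theta)}+\eps|\theta|.
\end{equation}
For $r\ge0$ define
\begin{equation}\label{eq:D}
D(r)=\min_\theta\big\{\sqrt{\SR(\theta)}+r|\theta|\big\},
\end{equation}
with minimizer $\theta(r)$. This is the linear model trained against power $r$. In the Gaussian model below the objective is strictly convex, so $\theta(r)$ is unique. Minimizing convex combinations of the convex functions $\sqrt\SR$ and $\sqrt\AR$ shows that the linear Pareto curve of \cite{source} is traced by $\theta(r)$, $0\le r\le\eps$.

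\section{Main results}
Our first result says that detectable attacks only impose a floor on adversarial risk. The rest of the front is set by the undetectable ones.

\begin{thm}\label{thm:general}
For every $P$, every norm and either loss,
\begin{equation}\label{eq:region}
\cR=\big\{(s,a):\ a\ge\AR_*,\ \text{ and }\ \SR(f)\le s,\ \UR(f)\le a\ \text{ for some predictor } f\big\}.
\end{equation}
Every point of $\cR$ is approached by learners that choose between two fixed predictors by thresholding a single average $\frac1m\sum_i\chi(\tilde x_i)$. The tradeoff vanishes if and only if some Bayes predictor $f_*$ satisfies $\UR(f_*)\le\AR_*$.
\end{thm}

The learner does not need to test whether $Q_X=P_X$. The function $\chi$ is a Lagrange multiplier for that constraint, and any shift that harms $f$ more than the undetectable attacks do must raise the mean of $\chi$.

\begin{coro}\label{coro:four}
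Consider any regression problem and put $b_*=\sqrt{\AR_*-\SR_*}$. Then
\begin{equation}\label{eq:worst}
\Big(\SR_*+u^2b_*^2,\ \big(\sqrt{\AR_*}+(1-u)b_*\big)^2\Big)\in\cR\qquad\text{for all }u\in[0,1].
\end{equation}
In particular $(\SR_*,4\AR_*)\in\cR$. For Gaussian linear regression with $\Sigma=I$ and $\eps\ge2$, the curve \eqref{eq:worst} is exactly the Pareto front. The constant $4$ cannot be reduced.
\end{coro}

Both results are proved in Section~\ref{pf:general}. We next solve \eqref{eq:region} in the three settings of \cite{source}.

\subsection{Linear regression}
Let $x\sim\normal(0,\Sigma)$ and $y=\theta_0^\sT x+w$, with $w\sim\normal(0,\sigma^2)$ independent of $x$. We assume $\Sigma\succ0$, $\theta_0\ne0$ and $\sigma>0$. Put $\sigma_y^2=\E y^2$, and define in dimension $d+1$
\[
S=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
\eta=\begin{pmatrix}\Sigma^{1/2}\theta_0\\ \sigma\end{pmatrix},\qquad
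b_\theta=\begin{pmatrix}\Sigma^{1/2}\theta\\0\end{pmatrix}.
\]

\begin{thm}\label{thm:linear}
(a) We have $\AR_*=D(\eps)^2$, and in \eqref{eq:region} it suffices to take $f$ linear. For linear predictors, $\SR(\theta)=|\eta-b_\theta|^2$ and
\begin{equation}\label{eq:UR}
\UR(\theta)=\sigma_y^2+|b_\theta|^2+\min_{\gamma\ge0}\Big\{\gamma(\eps^2-2\tr\Sigma)+2\big\|\gamma S-b_\theta\eta^\sT\big\|_{\rm nuc}\Big\},
\end{equation}
where $\|\cdot\|_{\rm nuc}$ is the sum of the singular values.

(b) For every point $(s,a)$ of the Pareto front and every $m\ge2$, there is a learner with $m$ unlabeled points such that
\[
\SR(\cA)\le s+C\,\frac{\sigma_y^2}{m},\qquad \AR(\cA)\le a+C\sigma_y^2\,\frac{(\log m)^{3/2}}{\sqrt m}.
\]
Here $C$ is an absolute constant, independent of $d,\Sigma,\theta_0,\sigma$ and $\eps$.
\end{thm}

Thus the front over all learners is computed by a convex program in the $d+1$ variables $(\theta,\gamma)$. For isotropic features it has a closed form.

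\begin{coro}\label{coro:iso}
Let $\Sigma=I$ and $\vartheta=\arcsin(\sigma/\sigma_y)$, and set
\[
\beta=\min\big\{\vartheta+2\arcsin\min(\eps/2,1),\ \pi\big\},\qquad
\beta_*=\min\big\{\vartheta+\arcsin\min(\eps,1),\ \pi/2\big\}.
\]
Then $\AR_*=\sigma_y^2\sin^2\beta_*$, and the Pareto front consists of the points
\[
\sigma_y^2\big(1+t^2-2t\cos\vartheta,\ \ 1+t^2-2t\cos\beta\big),\qquad
\cos\beta+\sqrt{\cos^2\beta-\cos^2\beta_*}\ \le\ t\ \le\ \cos\vartheta.
\]
\end{coro}

The proofs are in Sections~\ref{pf:linear} and~\ref{pf:iso}.

\begin{remark}
The factor $4$ requires a growing amount of test data. Fix $m\ge0$ and take learners with $\SR\to\sigma^2$. Every subsequence has a further subsequence converging almost everywhere to $\theta_0^\sT x$. Under the attack $\tilde x=x-\eps w\theta_0/(\sigma|\theta_0|)$ the features have a density, so Fatou's lemma gives $\liminf\AR\ge(\sigma+\eps|\theta_0|)^2$. This is unbounded in $\eps$, whereas $\AR_*\le\sigma_y^2$.
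\end{remark}

We now compare the front with the linear Pareto curve, for general $\Sigma$.

\begin{thm}\label{thm:half}
(a) Every $(s,a)\in\cR$ satisfies $\sqrt s+\sqrt a\ge2D(\eps/2)$.

(b) Let $0\le r\le\eps$ and $\theta(r)\neq0$. The point $(\SR(\theta(r)),\AR(\theta(r)))$ lies on the Pareto front of $\cR$ if and only if $r=\eps/2$.

(c) The tradeoff does not vanish, for any $\eps>0$.
\end{thm}

The reason is that the worst attack on $\theta(r)$ changes the feature variance in the direction of $\theta(r)$ by $\eps(\eps-2r)$. At $r=\eps/2$ this attack is a reflection of the underlying Gaussian vector, and it leaves the law of the features unchanged. See Section~\ref{pf:half} for the proof.

\subsection{Binary classification}
Half the adversary's power also plays a role in classification, with no assumption on the distribution.

\begin{propo}\label{propo:half}
For every binary classification problem and every norm,
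\[
\min_f\{\SR(f)+\UR(f)\}=2\AR_*(\eps/2).
\]
\end{propo}

Now let $y$ be uniform on $\{\pm1\}$ and $x\mid y\sim\normal(y\mu,I)$, with $\nu=|\mu|>0$. Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. The Bayes classifier is $f_*(x)=\sign(\mu^\sT x)$, and $\SR_*=\Phi(-\nu)$. Define
\begin{gather*}
p_\pm(t)=\tfrac12\varphi(t\mp\nu),\qquad \rho(t)=\tfrac12\big[\Phi(t-\nu)+\Phi(-t-\nu)\big],\\
L(t,j)=2\nu+\Phi^{-1}\big(\Phi(t-\nu)+2j\big)-\Phi^{-1}\big(\Phi(t+\nu)-2j\big),\qquad
\cC(J)=\int_\reals\int_0^{J(t)}2L(t,j)\,dj\,dt.
\end{gather*}
Here $J(t)$ is the mass of each class that an undetectable attack exchanges across the hyperplane $\mu^\sT x/\nu=t$, and $\cC(J)$ is the cost of doing so. For $\lambda\in[0,\infty]$ and $h\in(0,\infty]$ let
\[
J_{\lambda,h}(t)=\int_{\min(|t|,h)}^h\min\Big\{\frac{1+\lambda}{2}\rho'(v),\ p_+(v)\Big\}\,dv,
\]
where the integrand is $p_+$ if $\lambda=\infty$. Let $h(\lambda,\eps)$ be the unique solution of $\cC(J_{\lambda,h})=\eps^2$, or $\infty$ if there is no finite solution.

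\begin{thm}\label{thm:binary}
In this model $\AR_*=\rho(h(1,2\eps))$ and $\UR(f_*)=\Phi(h(\infty,\eps)-\nu)$. Moreover,
\[
\cR=\Big\{(s,a):\ a\ge\AR_*,\ \ \lambda s+a\ge(1+\lambda)\Phi(-\nu)+2J_{\lambda,h(\lambda,\eps)}(0)\ \text{ for all }\lambda\in[0,\infty)\Big\}.
\]
\end{thm}

The proof also gives the optimal predictors. When $h<\infty$, they compare $\mu^\sT x/\nu$ with a random threshold whose law is explicit.

\begin{coro}\label{coro:phases}
(a) For fixed $\nu$ and $\eps\to0$,
\[
\UR(f_*)-\SR_*\sim\Big(\tfrac32\varphi(\nu)^2\Big)^{1/3}\eps^{2/3},\qquad
\AR_*-\SR_*\sim\Big(\tfrac{225}{512}\,\nu\,\varphi(\nu)^3\Big)^{1/5}\eps^{4/5}.
\]
Hence the tradeoff is present for all small $\eps$. The two exponents, and this conclusion, hold for every common positive definite class covariance and every norm.

(b) The tradeoff vanishes if $2+2\sqrt2\le\eps\le\sqrt2\,\nu-2$.

(c) The tradeoff is present if $\eps>\sqrt2\,\nu$.
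\end{coro}

Part (a) is consistent with the absence of a tradeoff among linear classifiers. Randomized predictions reduce the best excess adversarial risk to order $\eps^{4/5}$, and a learner with Bayes accuracy cannot reach this order. In part (b), the adversary can create errors cheaply by moving points halfway between the two clusters. To stay undetected it must move them all the way across, which costs about twice as much per error. The proofs are in Sections~\ref{pf:propo}--\ref{pf:phases}.

\subsection{Learning nonlinear functions}
Let $x$ be uniform on the sphere of radius $\sqrt d$ in $\reals^d$, $d\ge2$. Let $y=f_*(x)+w$, where $w\sim\normal(0,\sigma^2)$ is independent of $x$, $\sigma>0$, and $f_*$ is smooth and nonconstant. The adversary may move points off the sphere. With $\nabla$ and $\Delta$ denoting the spherical gradient and Laplacian, put
\[
\kappa=\sigma\frac{\|\Delta f_*\|}{\|\nabla f_*\|},\qquad
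f_u=f_*+\frac{u\,\eps\,\sigma}{\|\nabla f_*\|}\,\Delta f_*\quad(0\le u\le1).
\]
We extend $f_u$ to $\reals^d$ as $\zeta(|x|)f_u(\sqrt d\,x/|x|)$, for a fixed smooth cutoff $\zeta$ that has compact support in $(0,\infty)$ and equals $1$ near $\sqrt d$.

\begin{thm}\label{thm:sphere}
Fix $d,\sigma,f_*$ and let $\eps\to0$. Uniformly over $(s,a)\in\cR$,
\[
\sqrt{s-\sigma^2}+\sqrt{a-\AR_*}\ \ge\ \kappa\eps-O(\eps^{3/2}).
\]
Conversely, uniformly in $u\in[0,1]$, the fixed predictor $f_u$ satisfies
\[
\SR(f_u)=\sigma^2+u^2\kappa^2\eps^2,\qquad \AR(f_u)=\AR_*+(1-u)^2\kappa^2\eps^2+O(\eps^3).
\]
\end{thm}

The proof is in Section~\ref{pf:sphere}. The eigenvalues of $-\Delta$ are $k(k+d-2)/d$, $k\ge0$. Hence $\kappa^2\ge\sigma^2(d-1)/d$ for every target, and $\kappa^2\le2\sigma^2$ for the quadratic targets of \cite{source}. The experiments in that paper show a tradeoff that persists as the random features model gets wider. Theorem~\ref{thm:sphere} proves that, for small $\eps$, no architecture attains both $\SR_*$ and $\AR_*$, even with unlimited unlabeled test data.

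\section{Proof of theorems and technical lemmas}
\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{coro:four}}\label{pf:general}
We use the following minimax theorem \cite{fan}. Let $K$ be compact and convex, and let $H$ be convex. If a real function on $K\times H$ is continuous and concave in the first variable and convex in the second, then $\inf_H\max_K=\max_K\inf_H$.

The laws of attacks form a convex, tight and weakly closed set, so $\cU_\eps$ is convex and weakly compact. So is its undetectable subset. For bounded continuous $f$, the map $Q\mapsto R_Q(f)$ is continuous on $\cU_\eps$, because the loss is at most $C(1+y^2)$ and the law of $y$ is fixed. Bounded continuous predictors are dense among predictors in $L^2(Q_X)$. Therefore
\[
\AR_*\le\inf_{f\in C_b}\max_{Q\in\cU_\eps}R_Q(f)=\max_{Q\in\cU_\eps}B(Q)\le\AR_*,
\]
that is,
\begin{equation}\label{eq:minimax}
\AR_*=\max_{Q\in\cU_\eps}B(Q).
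\end{equation}

All undetectable laws have the same feature marginal. Hence $\sqrt\SR$ and $\sqrt\UR$ in regression, and $\SR$ and $\UR$ in classification, are $1$-Lipschitz in $L^2(P_X)$. Both risks are convex, and their sublevel sets are bounded and thus weakly compact. It follows that
\[
\cR_0=\{(s,a):\ \SR(f)\le s,\ \UR(f)\le a\text{ for some }f\}
\]
is closed and convex.

\begin{lemma}\label{lem:switch}
Let $\chi$ take values in an interval of length $K>0$, and put $\delta_Q=\E_Q\chi-\E_P\chi$. Suppose that $\AR(g)\le a$ and that $R_Q(f)\le a+\delta_Q$ for all $Q\in\cU_\eps$. For $m\ge2$ let $\tau=K\sqrt{\log m/(2m)}$. Let $\cA$ use $f$ if $\frac1m\sum_i\chi(\tilde x_i)\le\E_P\chi+\tau$, and $g$ otherwise. Then
\[
\SR(\cA)\le\SR(f)+a/m,\qquad\AR(\cA)\le a+2\tau.
\]
\end{lemma}
\begin{proof}
Let $p_Q$ be the probability of using $f$. By independence,
\[
R_Q(\cA)=p_QR_Q(f)+(1-p_Q)R_Q(g)\le a+p_Q\delta_Q.
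\]
If $\delta_Q\le2\tau$, this is at most $a+2\tau$. Otherwise Hoeffding's inequality gives $p_Q\le1/m$, so $p_Q\delta_Q\le K/m\le2\tau$. Hoeffding's inequality also gives $1-p_P\le1/m$, which proves the first bound.
\end{proof}

\noindent{\bf Necessity.} Given $\cA$ with finite standard risk, let $f(x)=\E\,\cA(x;x_1,\dots,x_m)$ with $x_i\sim P_X$ independent. For every undetectable $Q$, including $P$, Jensen's inequality gives $R_Q(f)\le R_Q(\cA)$. Thus $\SR(f)\le\SR(\cA)$ and $\UR(f)\le\AR(\cA)$. For arbitrary $Q$, conditioning on the unlabeled sample gives $R_Q(\cA)\ge B(Q)$. So $\AR(\cA)\ge\AR_*$ by \eqref{eq:minimax}. Since $\cR_0$ is closed, this proves the inclusion $\subseteq$ in \eqref{eq:region}.

\smallskip\noindent{\bf Sufficiency.} Let $(s,a)$ belong to the right side of \eqref{eq:region}, and let $\delta>0$. By continuity there is a bounded continuous $f$ with $\SR(f)\le s+\delta$ and $\UR(f)\le a+\delta$. The infimum of $\E_P\chi-\E_Q\chi$ over $\chi\in C_b(\reals^d)$ is $0$ if $Q_X=P_X$ and $-\infty$ otherwise. The minimax theorem therefore gives
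\[
\inf_{\chi\in C_b}\ \max_{Q\in\cU_\eps}\big\{R_Q(f)-\E_Q\chi+\E_P\chi\big\}=\UR(f).
\]
Choose $\chi$ within $\delta$ of this infimum, and choose $g$ with $\AR(g)\le a+2\delta$. Apply Lemma~\ref{lem:switch} with $a+2\delta$ in place of $a$, and let $m\to\infty$ and then $\delta\to0$. This proves \eqref{eq:region}. The last claim of the theorem is the case $(s,a)=(\SR_*,\AR_*)$.

\smallskip\noindent{\bf The corollary.} We use a triangle inequality familiar from domain adaptation \cite{bendavid}. Let $f_*=\E[y\mid x]$ and take $g$ with $\AR(g)\le\AR_*+\delta$. Then $\|g-f_*\|^2=\SR(g)-\SR_*\le b_*^2+\delta$. The predictor $f=f_*+u(g-f_*)$ satisfies
\[
\SR(f)\le\SR_*+u^2(b_*^2+\delta),\qquad
\sqrt{\UR(f)}\le\sqrt{\AR(g)}+(1-u)\sqrt{b_*^2+\delta}.
\]
Letting $\delta\to0$ proves \eqref{eq:worst}. For $\Sigma=I$ and $\eps\ge2$, Corollary~\ref{coro:iso} has $\beta=\pi$, $\AR_*=\sigma_y^2$ and $b_*=\sigma_y\cos\vartheta$. Its front is \eqref{eq:worst} with $t=(1-u)\cos\vartheta$. At $u=0$ the adversarial risk is $(1+\cos\vartheta)^2\AR_*$, and this factor tends to $4$ as $\sigma\to0$. \qed

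\subsection{Proof of Theorem~\ref{thm:linear}}\label{pf:linear}
\noindent{\bf The value of $\AR_*$.} Fix $r\ge0$ and write $\theta=\theta(r)$, $q=\sqrt{\SR(\theta)}$ and $e=(y-\theta^\sT x)/q\sim\normal(0,1)$. The optimality condition for \eqref{eq:D} is
\begin{equation}\label{eq:kkt}
\E[xe]=rv\quad\text{for some }v\text{ with }|v|\le1\text{ and }v^\sT\theta=|\theta|.
\end{equation}
For $c\ge0$ consider $\tilde x_c=x-c\,ev$, an attack of power $c$. By \eqref{eq:kkt},
\begin{equation}\label{eq:family}
y-\theta^\sT\tilde x_c=(q+c|\theta|)e,\qquad
\E[\tilde x_ce]=(r-c)v,\qquad
\E[\tilde x_c\tilde x_c^\sT]=\Sigma+c(c-2r)vv^\sT.
\end{equation}
All these variables are jointly Gaussian, so $\tilde x_r$ is independent of $e$. For $c=r=\eps$, the attacked law thus has Bayes risk $(q+\eps|\theta|)^2=D(\eps)^2$. By \eqref{eq:ARlin} this equals $\AR(\theta(\eps))$, and so $\AR_*=D(\eps)^2$.

\smallskip\noindent{\bf Undetectable attacks.} Let $z=(\Sigma^{-1/2}x,w/\sigma)\sim\normal(0,I_{d+1})$, so that $y=\eta^\sT z$. Given an undetectable attack, append an independent standard Gaussian to $\Sigma^{-1/2}\tilde x$ to form $\tilde z\sim\normal(0,I_{d+1})$. By Cauchy--Schwarz, $\Gamma=\E[\tilde zz^\sT]$ has operator norm at most $1$. For any $\theta$,
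\[
\E|\tilde x-x|^2=2\tr\Sigma-2\langle S,\Gamma\rangle,\qquad
R_Q(\theta)=\sigma_y^2+|b_\theta|^2-2\langle b_\theta\eta^\sT,\Gamma\rangle.
\]
Conversely, every contraction $\Gamma$ arises from the jointly Gaussian choice $\tilde z=\Gamma z+(I-\Gamma\Gamma^\sT)^{1/2}z'$, where $z'$ is an independent copy of $z$.

Thus $\UR(\theta)$ is the maximum of an affine function over contractions subject to one affine constraint, and it is attained by a Gaussian attack. The constraint is strict at $\Gamma=I$. Lagrange duality and the identity $\max_\Gamma\langle M,\Gamma\rangle=\|M\|_{\rm nuc}$ give \eqref{eq:UR}.

Next write $f\in L^2(P_X)$ as $\theta^\sT x+g(x)$ with $\E[xg(x)]=0$. Under a centered, jointly Gaussian undetectable law $Q$, the conditional mean of $y-\theta^\sT\tilde x$ given $\tilde x$ is linear, so $R_Q(f)=R_Q(\theta)+\|g\|^2$. Apply this to $P$ and to the Gaussian attack attaining $\UR(\theta)$. We get $\SR(f)\ge\SR(\theta)$ and $\UR(f)\ge\UR(\theta)$, which proves (a).

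\smallskip\noindent{\bf Finite test samples.} Rescale $y$ so that $\sigma_y=1$. By (a), a point of the front has the form $s=\SR(\theta)$, $a=\max\{\UR(\theta),\AR_*\}$. The zero predictor achieves $(1,1)$ and $a\ge s$, so $s\le1$. Hence $b=b_\theta$ satisfies $|b|\le2$, and $a\le9$.

Let $\gamma$ attain the minimum in \eqref{eq:UR}, and put $M=\gamma S-b\eta^\sT$ and
\[
H_1=\eta\eta^\sT+(M^\sT M)^{1/2}-\gamma S,\qquad H_2=bb^\sT+(MM^\sT)^{1/2}-\gamma S.
\]
The last row and column of $H_2$ vanish. For an arbitrary $\tilde x\in\reals^d$, now let $\tilde z=(\Sigma^{-1/2}\tilde x,0)$. Define
\[
\psi=z^\sT H_1z-\tr H_1,\qquad\chi_0(\tilde x)=\tilde z^\sT H_2\tilde z-\tr H_2,\qquad
c_0=\tr H_1+\tr H_2=\UR(\theta)-\gamma\eps^2.
\]
Both $\psi$ and $\chi_0(x)$ have mean zero under $P$. The singular value decomposition gives $2\tilde z^\sT Mz\le z^\sT(M^\sT M)^{1/2}z+\tilde z^\sT(MM^\sT)^{1/2}\tilde z$. Expanding the squares, we obtain the pointwise inequality
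\begin{equation}\label{eq:cert}
(y-\theta^\sT\tilde x)^2\le c_0+\psi+\chi_0(\tilde x)+\gamma|\tilde x-x|^2.
\end{equation}
Taking $\tilde x=x$ and averaging shows that $c_0\ge0$.

The Araki--Yamagami inequality \cite{ay} states that $\|(X^\sT X)^{1/2}-(Y^\sT Y)^{1/2}\|_F\le\sqrt2\|X-Y\|_F$. With $Y=\gamma S$ and $X=M$ or $M^\sT$, it gives $\|H_1\|_F,\|H_2\|_F\le4+2\sqrt2$. A centered Gaussian quadratic form is sub-exponential, with norm at most a constant times the Frobenius norm of its matrix. So under $P$, the variables $\psi$, $\chi_0(x)$ and $y^2$ have exponential tails with absolute constants.

For $T>0$, let $f$ be $\theta^\sT x$ clipped to $[-\sqrt T,\sqrt T]$, and let $\chi$ be $\chi_0$ clipped to $[-3T,3T]$. Clipping the prediction increases the loss by at most $(|y|-\sqrt T)_+^2$. We claim that
\[
(y-f(\tilde x))^2\le c_0+\psi+\chi(\tilde x)+\gamma|\tilde x-x|^2+\xi,\qquad
\xi=(|y|-\sqrt T)_+^2+(2y^2-\psi-T)_+.
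\]
If $\chi_0(\tilde x)\le3T$, this follows from \eqref{eq:cert}. Otherwise $\chi(\tilde x)=3T$, and it follows from $(y-f(\tilde x))^2\le2y^2+2T$.

The variable $\xi$ depends only on the clean data. Take $T=C'\log m$, with $C'$ a large absolute constant, so that $\E\xi+|\E_P\chi|\le1/m$. Then $\SR(f)\le s+1/m$, and averaging the claim over any attack gives $R_Q(f)\le a+1/m+\delta_Q$. Lemma~\ref{lem:switch} with $g=\theta(\eps)$ and $K=6T$ proves (b). \qed

\subsection{Proof of Corollary~\ref{coro:iso}}\label{pf:iso}
Let $\theta_0$ point along the first coordinate axis. Both $\SR$ and $\UR$ are convex and invariant under negating the other coordinates. So we may take $\theta=t\sigma_y\theta_0/|\theta_0|$, for which $\SR=\sigma_y^2(1+t^2-2t\cos\vartheta)$. Negative $t$ is dominated by $t=0$.

In $L^2$, the angle between $x_1$ and $y$ is $\vartheta$. For an undetectable attack, $\tilde x_1$ is a unit vector within distance $\eps$ of $x_1$. By the triangle inequality for angles, its angle with $y$ is at most $\beta$. This is attained by $\tilde x_1=x_1\cos(\beta-\vartheta)-(w/\sigma)\sin(\beta-\vartheta)$, with the other coordinates unchanged. Hence $\UR=\sigma_y^2(1+t^2-2t\cos\beta)$ for $t\ge0$.

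Minimizing \eqref{eq:D} along the axis gives $D(\eps)=\sigma\sqrt{1-\eps^2}+\eps|\theta_0|$ if $\eps<\cos\vartheta$, and $D(\eps)=\sigma_y$ otherwise. In both cases $D(\eps)=\sigma_y\sin\beta_*$. Since $2\arcsin(\eps/2)\le\arcsin\eps$ on $[0,1]$, we have $\min(\beta,\pi/2)\le\beta_*$. So the larger root $t_0$ of $\UR=\AR_*$ is real and nonnegative, and it is the stated left endpoint. It is less than $\cos\vartheta$ by Theorem~\ref{thm:half}(c).

Values $t<t_0$ are dominated by $t_0$ because of the floor $\AR_*$, and values $t>\cos\vartheta$ are dominated by $\cos\vartheta$. In between, $\SR$ strictly decreases and $\UR$ strictly increases. \qed

\subsection{Proof of Theorem~\ref{thm:half}}\label{pf:half}
We use the notation of \eqref{eq:kkt} and \eqref{eq:family}. Note that $\theta(r)\ne\theta_0$ for $r>0$, since otherwise $\E[xe]=0$ and $|v|=1$.

(a) Take $r=\eps/2$. Then $x=\tilde x_r+rev$ and $\tilde x_\eps=\tilde x_r-rev$, with $\tilde x_r$ independent of $e$. So $(\tilde x_\eps,-e)$ has the same law as $(x,e)$, and $\tilde x_\eps$ is undetectable. For any predictor $f(x)=\theta^\sT x+g(x)$, it follows that
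\begin{equation}\label{eq:triangle}
\sqrt{\SR(f)}+\sqrt{\UR(f)}\ge\|qe-g(x)\|+\|(q+\eps|\theta|)e+g(x)\|\ge2q+\eps|\theta|=2D(\eps/2).
\end{equation}
Now apply Theorem~\ref{thm:general}.

(b) By \eqref{eq:ARlin}, the risks of $\theta(\eps/2)$ give equality in (a), so they form a minimal point of $\cR$.

Let $r\ne\eps/2$ and $\theta=\theta(r)\ne0$. An attack attains $\AR(\theta)$ only if it gives equality in $\|qe+\theta^\sT(x-\tilde x)\|\le q+\eps|\theta|$. This forces $\tilde x=\tilde x_\eps$, whose covariance differs from $\Sigma$ by \eqref{eq:family}. Since $\UR(\theta)$ is attained, $\UR(\theta)<\AR(\theta)$. If $r>0$, moving $\theta$ slightly toward $\theta_0$ lowers $\SR$ and keeps $\UR$ below $\AR(\theta(r))$. If $r=0$, then $\theta_0\ne\theta(\eps)$ gives $\max\{\UR(\theta_0),\AR_*\}<\AR(\theta_0)$. In either case Theorem~\ref{thm:general} yields a dominating point.

(c) Equality in the second step of \eqref{eq:triangle} requires $g(x)$ to be a multiple of $e$. As $\sigma>0$, this means $g=0$. The inequality is therefore strict for $f=\theta_0$. The function $D$ is a minimum of affine functions, hence concave, and $D(0)=\sigma$. Thus
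\[
\sqrt{\UR(\theta_0)}>2D(\eps/2)-D(0)\ge D(\eps)=\sqrt{\AR_*},
\]
and Theorem~\ref{thm:general} completes the proof. \qed

\subsection{Proof of Proposition~\ref{propo:half}}\label{pf:propo}
Let $\omega$ be the supremum of $\Pr(y\ne y')$ over couplings of $(x,y)\sim P$ and $(x',y')\sim P$ with $\E|x-x'|^2\le\eps^2$. We show that both sides equal $\omega$.

Fix such a coupling. For every $u$ we have $\ell(u,y)+\ell(u,y')\ge\mathbf 1\{y\ne y'\}$. The attack $(x,y,x')$ is undetectable, so taking $u=f(x')$ gives $\SR(f)+\UR(f)\ge\Pr(y\ne y')$. Moving either point to the midpoint is an attack of power $\eps/2$, so taking $u=f((x+x')/2)$ gives $2\AR_*(\eps/2)\ge\Pr(y\ne y')$. Hence both sides are at least $\omega$.

For the converse, note that two labels that equal $1$ with probabilities $\pi$ and $\tilde\pi$ can be coupled to disagree with probability $\min(\pi+\tilde\pi,2-\pi-\tilde\pi)$. Let $\pi(x)$ and $\tilde\pi(x)$ be the conditional probabilities of $y=1$ under $P$ and $Q$. The minimax theorem gives
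\[
\min_f\{\SR(f)+\UR(f)\}=\max_{Q\in\cU_\eps,\ Q_X=P_X}\int\min(\pi+\tilde\pi,2-\pi-\tilde\pi)\,dP_X.
\]
Given an undetectable attack, put $x'=\tilde x$ and draw $y'$ from this coupling, conditionally on $(\tilde x,y)$. Then $(x',y')\sim P$, so the integral is at most $\omega$.

Finally, take an attack of power $\eps/2$ with law $Q$. Conditionally on $\tilde x$, draw two copies of the clean pair whose labels disagree with probability $2\min(\tilde\pi,1-\tilde\pi)$. Minkowski's inequality gives $\E|x-x'|^2\le\eps^2$, so $2B(Q)\le\omega$. Now use \eqref{eq:minimax}. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}
\noindent{\bf Describing the attacks.} Project the features onto $\mu/\nu$, and let $F_\pm(t)=\frac12\Phi(t\mp\nu)$. After an undetectable attack, the functions $G_\pm(t)=\Pr(\mu^\sT\tilde x/\nu\le t,\ y=\pm1)$ still sum to $F_++F_-$. So $G_\pm=F_\pm\pm\tilde J$ for a Lipschitz function $\tilde J$ with
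\begin{equation}\label{eq:flux}
\tilde J(\pm\infty)=0,\qquad -p_+\le\tilde J'\le p_-.
\end{equation}
Monotone transport is optimal on the line. By Fubini's theorem, its cost within one class is
\[
\int_0^{1/2}\big(F^{-1}(v)-G^{-1}(v)\big)^2dv=\int_\reals\int_{F(t)}^{G(t)}2\big(F^{-1}(v)-t\big)\,dv\,dt.
\]
Since $L(t,j)=F_+^{-1}(F_+(t)+j)-F_-^{-1}(F_-(t)-j)$, the sum over the two classes is $\cC(\tilde J)$. Hence $\cC(\tilde J)\le\eps^2$.

Conversely, every $\tilde J$ satisfying \eqref{eq:flux} is realized at the finite cost $\cC(\tilde J)$. One transports each class monotonically along $\mu$ and leaves the independent orthogonal component unchanged. The classifier $\sign(\mu^\sT x/\nu-\tau)$ has standard risk $\rho(\tau)$, and its risk under the attack is $\rho(\tau)+2\tilde J(\tau)$.

Each $J_{\lambda,h}$ satisfies \eqref{eq:flux}, because $p_+(-t)=p_-(t)$. The function $L(t,\cdot)$ is strictly increasing and vanishes at $0$. So $\cC(J_{\lambda,h})$ increases strictly and continuously from $0$ as $h$ grows, and $h(\lambda,\eps)$ is well defined.

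Fix $\lambda<\infty$, and write $h=h(\lambda,\eps)$, $J=J_{\lambda,h}$ and $V=(1+\lambda)\rho(0)+2J(0)$. We show that
\begin{equation}\label{eq:V}
\min_f\{\lambda\SR(f)+\UR(f)\}=V.
\end{equation}
We have $\rho'=p_+-p_-$, and $(1+\lambda)\rho'(t)\le2p_+(t)$ is equivalent to $\lambda\tanh(\nu t)\le1$. Put $k=h$ if $\lambda\le1$, and $k=\min\{h,\nu^{-1}\operatorname{artanh}(1/\lambda)\}$ otherwise. Then
\begin{equation}\label{eq:flat}
(1+\lambda)\rho(t)+2J(t)=V\qquad\text{for }|t|\le k.
\end{equation}

\noindent{\bf Lower bound.} Let $Q$ realize $J$. In the measure $\lambda P+Q$, the projected density of the positive class minus that of the negative class is $(1+\lambda)\rho'+2J'$. This is nonnegative for $t>0$ and nonpositive for $t<0$, and the orthogonal component carries no information. So $f_*$ minimizes $\lambda R_P+R_Q$, and the minimum is $V$.

\smallskip\noindent{\bf Upper bound.} Suppose first that $h<\infty$. The weight $W(t)=L(t,J(t))$ is bounded and positive on $(-h,h)$, and zero elsewhere. The inner integral in $\cC$ is convex in $J(t)$, so every undetectable attack satisfies
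\[
0\ge\cC(\tilde J)-\cC(J)\ge2\int_{-h}^hW(t)\,(\tilde J-J)(t)\,dt.
\]
We have $J'=-p_+$ on $(k,h)$ and $J'=p_-$ on $(-h,-k)$. By \eqref{eq:flux}, $\tilde J-J$ is nondecreasing on the first interval and nonincreasing on the second. Draw a point with density proportional to $W$, and let $\tau$ be that point clipped to $[-k,k]$. Clipping cannot increase $\tilde J-J$, so $\E\tilde J(\tau)\le\E J(\tau)$. By \eqref{eq:flat}, the predictor $f(x)=\E_\tau\sign(\mu^\sT x/\nu-\tau)$ has $\lambda\SR(f)+\UR(f)\le V$.

If $h=\infty$ and $\lambda\le1$, then $V=(1+\lambda)/2$, which $f=0$ attains. If $h=\infty$ and $\lambda>1$, take $\tau=k$ and use $\tilde J(k)\le\int_k^\infty p_+=J(k)$. This proves \eqref{eq:V}.

\smallskip\noindent{\bf Conclusion.} The closed convex set $\cR_0$ is the intersection of its supporting half-planes. These are given by \eqref{eq:V} and by $s\ge\SR_*$, and the latter follows from the former as $\lambda\to\infty$. Theorem~\ref{thm:general} now gives the formula for $\cR$.

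Proposition~\ref{propo:half} and \eqref{eq:V}, at power $2\eps$ with $\lambda=1$, give $\AR_*=\rho(0)+J_{1,h}(0)=\rho(h)$ for $h=h(1,2\eps)$. Finally, the upper bound argument with $J=J_{\infty,h}$, $h=h(\infty,\eps)$ and $k=0$ shows that $\tilde J(0)\le J(0)$ for every undetectable attack. Hence $\UR(f_*)=\rho(0)+2J(0)=\Phi(h-\nu)$. \qed

\subsection{Proof of Corollary~\ref{coro:phases}}\label{pf:phases}
The Bayes classifier is unique almost everywhere. By Theorem~\ref{thm:general}, it suffices to compare $\UR(f_*)$ with $\AR_*$.

(a) Write $\varphi=\varphi(\nu)$. As $(t,j)\to0$ we have $L(t,j)\sim4j/\varphi$, so $\cC(J_{\lambda,h})\sim(4/\varphi)\int J_{\lambda,h}^2$ as $h\to0$. Uniformly on $|t|<h$,
\[
J_{\infty,h}(t)\sim\tfrac12\varphi\,(h-|t|),\qquad J_{1,h}(t)\sim\tfrac12\nu\varphi\,(h^2-t^2).
\]
The two costs are therefore asymptotic to $\frac23\varphi h^3$ and $\frac{16}{15}\nu^2\varphi h^5$. Set them equal to $\eps^2$ and $4\eps^2$ respectively. Substituting in $\UR(f_*)-\SR_*\sim\varphi h$ and $\AR_*-\SR_*\sim\frac12\nu\varphi h^2$ gives the constants.

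For a general covariance and norm, whiten the features. This preserves undetectability. By equivalence of norms, $\cU_\eps$ then lies between the Euclidean Wasserstein balls of radii $c\eps$ and $C\eps$, for some $c,C>0$. So the exponents are unchanged.

(b) Let $t$ and $\tilde t$ be the projections of $x$ and $\tilde x$ under an undetectable attack. Since $\tilde t$ has the law of $t$,
\[
\|\tilde t-\nu\sign\tilde t\|=\|t-\nu\sign t\|\le\|t-\nu y\|=1.
\]
The triangle inequality gives $\nu\|y-\sign\tilde t\|\le\eps+2$, so $\UR(f_*)\le(\eps+2)^2/(4\nu^2)$.

On the other hand, with probability $q=\min(\eps^2/\nu^2,1)$ the adversary can replace $x$ by $x-y\mu$, which is independent of $y$. Hence $\AR_*\ge q/2$. In the stated range $(\eps+2)^2\le2\min(\eps^2,\nu^2)$, and so $\UR(f_*)\le\AR_*$.

(c) Replace $x$ by $x-2y\mu$ with probability $q=\min(\eps^2/(4\nu^2),1)>1/2$. This attack is undetectable, so
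\[
\UR(f_*)\ge(1-q)\Phi(-\nu)+q\Phi(\nu)>\tfrac12\ge\AR_*.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sphere}}\label{pf:sphere}
We construct one undetectable attack that is optimal against every $f_u$ up to $O(\eps^3)$. Below, $O_w(\delta)$ denotes a quantity bounded by $\delta$ times a fixed polynomial in $|w|$.

\smallskip\noindent{\bf The attack.} Starting from $(x_0,w_0)=(x,w)$, solve
\[
\dot x_t=-w_t\nabla f_*(x_t),\qquad\dot w_t=-\sigma^2\Delta f_*(x_t).
\]
The flow exists for all times, since the sphere is compact and $\dot w_t$ is bounded. With $\varrho(w)=e^{-w^2/(2\sigma^2)}$,
\[
\operatorname{div}_x(-\varrho w\nabla f_*)+\partial_w(-\varrho\sigma^2\Delta f_*)=-\varrho w\Delta f_*+\varrho w\Delta f_*=0.
\]
By Liouville's theorem, $(x_t,w_t)$ has the same law as $(x,w)$. Also,
\begin{equation}\label{eq:flow}
x_t-x=-tw\nabla f_*(x)+O_w(t^2).
\end{equation}
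By continuity we can choose $t=\eps/(\sigma\|\nabla f_*\|)+O(\eps^2)$ with $\E|x_t-x|^2=\eps^2$ exactly. The law $Q$ of $(x_t,y)$ is then undetectable.

Along the flow, $f_*(x_t)+w_t$ starts at $y$ and has derivative $-w_t|\nabla f_*(x_t)|^2-\sigma^2\Delta f_*(x_t)$. Thus
\[
y=f_*(x_t)+w_t+t\big(w_t|\nabla f_*(x_t)|^2+\sigma^2\Delta f_*(x_t)\big)+O_w(t^2).
\]
Since $w_t$ is centered and independent of $x_t$, the regression function $g$ of $Q$ satisfies $\|g-f_1\|=O(\eps^2)$. For every predictor $f$,
\begin{equation}\label{eq:pyth}
\SR(f)=\sigma^2+\|f-f_*\|^2,\qquad R_Q(f)=B(Q)+\|f-g\|^2.
\end{equation}

\noindent{\bf Near-optimality of the attack.} For fixed $(x,w)$, let $H(x')=(y-f_u(x'))^2-|x'-x|^2/t$ on $\reals^d$. Every attack has risk at most $\eps^2/t+\E\sup H$, while $R_Q(f_u)=\eps^2/t+\E H(x_t)$. Therefore
\[
0\le\AR(f_u)-R_Q(f_u)\le\E\big[\sup H-H(x_t)\big].
\]
The extension of $f_u$ has zero normal derivative on the sphere. By \eqref{eq:flow}, the gradient of $H$ at $x_t$ is
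\[
-2w\nabla f_*(x)+2w\nabla f_*(x)+O_w(\eps)=O_w(\eps).
\]
The Hessian of $(y-f_u)^2$ has norm at most $C(1+|w|)$ on all of $\reals^d$. On the event $C(1+|w|)\le1/t$, the function $H$ is thus $(1/t)$-strongly concave. There $\sup H-H(x_t)$ is at most $t/2$ times the squared gradient, which is $O_w(\eps^3)$. The complementary event has probability $O(e^{-c/\eps^2})$, and on it
\[
\sup H-H(x_t)\le\sup(y-f_u)^2+|x_t-x|^2/t=O_w(1).
\]
Hence $\AR(f_u)=R_Q(f_u)+O(\eps^3)$.

\smallskip\noindent{\bf Conclusion.} We have $\|f_u-f_*\|=u\kappa\eps$ and $\|f_u-f_1\|=(1-u)\kappa\eps$. So \eqref{eq:pyth} gives the stated value of $\SR(f_u)$, and
\[
\AR(f_u)=B(Q)+(1-u)^2\kappa^2\eps^2+O(\eps^3).
\]
Taking $u=1$ shows that $B(Q)\le\AR_*\le B(Q)+O(\eps^3)$, which proves the second claim of the theorem.

For $(s,a)\in\cR$, take $f$ from Theorem~\ref{thm:general}. Since $Q$ is undetectable, \eqref{eq:pyth} gives
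\[
\sqrt{s-\sigma^2}+\sqrt{a-B(Q)}\ge\|f-f_*\|+\|f-g\|\ge\|g-f_*\|\ge\kappa\eps-O(\eps^2).
\]
Finally $\sqrt{a-B(Q)}\le\sqrt{a-\AR_*}+O(\eps^{3/2})$, which proves the first claim. \qed

\end{document}
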